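# Performative Learning Bounds: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model can change both the sample on which it is retrained and the population on which it is judged. Rodemann, Fischer-Abaigar, Bailie and Muandet (2026) bound the excess risk of repeated empirical risk minimization in this situation. We give a short proof of a stronger bound. One identity reduces the problem to distances between distributions, and one variance computation controls the sampling error. The only result used beyond textbook analysis is McDiarmid's inequality. The complexity term of the original bound disappears, all constants become explicit, and the cost of retraining is at most linear in the number of rounds. We also recover the accompanying generalization gap bounds without distributionally robust duality.

## 1. Introduction

Predictions that guide decisions tend to alter the data they describe. Traffic forecasts redirect drivers, and unemployment forecasts determine who receives job training. Perdomo et al. (2020) call such predictions *performative*, and Brown et al. (2022) let the reaction depend on the current state of the population.

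Rodemann et al. (2026), henceforth RFBM, ask what a finite sample can teach us when it reacts too. Their central result is an excess risk bound under performativity of both sample and population (their Theorem 3.10), built on a version for the sample alone (their Theorem 3.7).

Their proof, the only one we know of, pays for the sampling error twice. It first uses the Wasserstein concentration theorem of Fournier and Guillin (2015). It then uses symmetrization, Talagrand's contraction lemma and Dudley's entropy integral. We show that one payment suffices, and that it requires none of these four tools.

### 1.1 Summary of Contributions

We prove both excess risk bounds in stronger form (Theorems 3.9 and 3.10). The whole argument is in Appendices A.1–A.4 and uses no lemma of RFBM. Separately, we shorten the proof of their generalization gap bounds (Theorem 3.12).

The original excess risk proofs use two assumptions that the theorem statements omit: a Lipschitz bound in the parameter and a binomial model for the number of reacting units. We state both explicitly. Section 4 shows that the original bounds can fail without them, and we also give bounds that need neither.

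### 1.2 Running Example

An agency publishes a score $\theta\in[-1,1]$ for an outcome $y\in[-1,b]$ and incurs the loss
$$\ell(y,\theta)=\tfrac{\gamma}{2}\theta^2-y\theta,\qquad 0<\gamma\le 1\le b.$$
The best score is the mean outcome divided by $\gamma$, clipped to $[-1,1]$. Outcomes then react to the score. We return to this example in Section 4.

## 2. Generalization Under Performativity

Data lie in a compact set $\mathcal Z=\mathcal Y\times\mathcal X\subset\mathbb R^\nu$ of diameter $D>0$. The parameter set $\Theta$ is a compact convex subset of a Euclidean space and has more than one point. It indexes a class $\mathcal F$ of predictors $f_\theta:\mathcal X\to\mathcal Y$, and $F=\sup_{\theta,x}\|f_\theta(x)\|$. For a distribution $d$ on $\mathcal Z$ we write $d(g)=\mathbb E_{Z\sim d}\,g(Z)$.

**Definition 2.1 (Risk and Excess Risk).** Given a loss $\ell_\theta(z)=\ell(z,\theta)$, let
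$$\mathscr R(d,\theta)=d(\ell_\theta),\qquad G(d)=\arg\min_{\theta\in\Theta}\mathscr R(d,\theta),\qquad \mathscr E(d,\theta)=\mathscr R(d,\theta)-\mathscr R(d,G(d)).$$

**Definition 2.2 (Repeated Empirical Risk Minimization).** Let $\widehat d_0$ be the empirical distribution of i.i.d. draws $Z_1,\dots,Z_n$ from $d_0$. Given a transition map $\mathrm{Tr}$, set
$$\widehat\theta_t=G(\widehat d_{t-1}),\qquad \widehat d_t=\mathrm{Tr}(\widehat d_{t-1},\widehat\theta_t),\qquad t\ge1 .$$
With $\mathrm{TV}(d,d')=\sup_A|d(A)-d'(A)|$, the number of units changing in round $t$ is $m_t=n\,\mathrm{TV}(\widehat d_t,\widehat d_{t-1})$. We put $m=\max_{t\le T}m_t$.

Besides the Wasserstein distance $W_p$, we use the metric
$$w(d,d')=\sup\{d(g)-d'(g): g\text{ is 1-Lipschitz on }\mathcal Z\}.$$
It satisfies
$$w\le W_p\le D\,\mathrm{TV}^{1/p},\qquad w\le D\,\mathrm{TV}.\tag{1}$$
The first inequality is Jensen's inequality applied to any coupling. The others follow from the coupling that leaves the common mass in place.

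Throughout, $\delta\in(0,1)$ and
$$\eta=\Big(\frac{\log(e/\delta)}{n}\Big)^{1/\nu},\qquad \tau=\sqrt{\frac{\log(1/\delta)}{2n}}.$$

### 2.1 On the Quantities to Be Bounded

We keep the labels of RFBM's first two research questions.

**(RQ1)** If only the sample reacts, how large is $\mathscr E(d_0,\widehat\theta_T)$?

**(RQ2)** If the population also reacts, moving to $d_1=\mathrm{Tr}(d_0,\widehat\theta_T)$, how large is $\mathscr E(d_1,\widehat\theta_T)$?

## 3. Generalization Bounds on Performative Predictions

The first three conditions are those of RFBM and are assumed throughout.

**Condition 3.1.** The loss is $\gamma$-strongly convex in $\theta$.

**Condition 3.2.** For some $\varepsilon>0$ and $p\ge1$,
$$W_p(\mathrm{Tr}(d,\theta),\mathrm{Tr}(d',\theta'))\le\varepsilon W_p(d,d')+\varepsilon\|\theta-\theta'\|\quad\text{for all }d,d',\theta,\theta'.$$

**Condition 3.3.** The loss is $L$-Lipschitz in $z$. Its gradient $\nabla_\theta\ell$ exists and is $\kappa$-Lipschitz in each of $z$ and $\theta$.

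As in RFBM, $L_a=\kappa/\gamma$. A $\gamma$-strongly convex function with $\kappa$-Lipschitz gradient has $\kappa\ge\gamma$, so $L_a\ge1$. We write $\rho=\varepsilon(1+L_a)$ and $S_T=\sum_{j=0}^{T-1}\rho^j$.

The next two conditions are assumed only where stated. RFBM use the first in step 2 of their Appendix D.2. The second is the model behind their Lemma 3.9, which treats $m/n$ as a binomial proportion.

**Condition 3.4.** The loss is also $L$-Lipschitz in $\theta$.

**Condition 3.5 (Response Rate).** There is a nonrandom $s\in[0,1]$ such that $\mathrm{TV}(d_1,d_0)\le s$ and $m$ is $\mathrm{Binomial}(n,s)$ or stochastically larger.

Our strategy is to bound the excess risk by the distance between the training and test distributions, and then to bound that distance piece by piece. Proofs are in Appendix A.

**Lemma 3.6 (Comparison).** For all distributions $d,d'$,
$$\text{(a)}\ \ \mathscr E(d,G(d'))\le 2L\,w(d,d'),\qquad\text{(b)}\ \ \|G(d)-G(d')\|\le L_a\,w(d,d').$$

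**Lemma 3.7 (Sample Drift).** For every sample and every $T\ge1$,
$$w(\widehat d_0,\widehat d_{T-1})\le K_T:=D\sum_{t=1}^{T-1}\min\Big\{\frac{m_t}{n},\ \rho^{t-1}\Big(\frac{m_1}{n}\Big)^{1/p}\Big\}.$$

**Lemma 3.8 (Sampling Error).** If $\nu\ge3$, then $w(d_0,\widehat d_0)\le 6D\eta$ with probability at least $1-\delta$.

### 3.1 RQ1: Generalization Under Sample Performativity

Set $\lambda=\min\{2,L_a\}$ if Condition 3.4 holds, and $\lambda=2$ otherwise.

**Theorem 3.9 (Excess Risk Bound).** Let $\nu\ge3$. With probability at least $1-\delta$, simultaneously for all $T\ge1$ and all distributions $d$,
$$\mathscr E(d,\widehat\theta_T)\le 2LD\big(6\eta+\mathrm{TV}(d,d_0)\big)+\lambda LK_T .$$

For comparison, Theorem 3.7 of RFBM asserts that, with probability at least $1-2\delta$,
$$\mathscr E(d_0,\widehat\theta_T)\le L\beta+LL_aS_{T-1}(m/n)^{1/p}D+V,\tag{S1}$$
where
$$\beta=\Big(\frac{\log(C_a/\delta)}{C_bn}\Big)^{1/\nu},\qquad V=\frac{2FL}{\sqrt n}\Big(12\,\mathfrak C_{L_2}(\mathcal F)+\sqrt{2\log(1/\delta)}\Big).$$
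Here $\mathfrak C_{L_2}(\mathcal F)\ge0$ is an entropy integral (see Section 3.3), and $C_a,C_b$ are unspecified constants depending only on $p,\nu,D$.

Take $C_a=e$ and $C_b=(14D)^{-\nu}$, so that $\beta=14D\eta$. Any larger $C_a$ or smaller $C_b$ also works. Since $K_T\le S_{T-1}(m/n)^{1/p}D$, **Theorem 3.9 with $d=d_0$ gives (S1) without the term $V$** whenever $\lambda\le L_a$. This holds under Condition 3.4, and it holds without that condition if $L_a\ge2$.

The restriction $\nu\ge3$ is implicit in (S1). The constants $C_a,C_b$ are introduced through RFBM's Lemma 3.4, a tail bound that integrates to $\mathbb E\,W_1(d_0,\widehat d_0)=O(n^{-1/\nu})$. For $\nu\le2$ no such constants exist. The uniform law on $[0,1]^\nu$ has rate $n^{-1/2}$ when $\nu=1$ and $\sqrt{\log n/n}$ when $\nu=2$ (Ajtai et al., 1984; Bobkov and Ledoux, 2021). Theorem 3.12 below covers these dimensions as well.

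### 3.2 RQ2: Generalization Under Full Performativity

Theorem 3.9 holds for all $d$ at once, so it applies to the sample-dependent population $d_1$.

**Theorem 3.10 (Performative Excess Risk Bound).** Let $\nu\ge3$, fix $T\ge1$ and assume Condition 3.5. With probability at least $1-2\delta$,
$$\mathscr E(d_1,\widehat\theta_T)\le 2LD\Big(7\eta+\frac mn\Big)+\lambda LK_T .$$

Theorem 3.10 of RFBM, with the explicit terms from their Appendix D.5, asserts that, with probability at least $1-4\delta$,
$$\mathscr E(d_1,\widehat\theta_T)\le A+L\beta+LL_aS_T(m/n)^{1/p}D+V,\tag{S2}$$
where
$$A=(1+L+LL_a)\,D\Big(\frac mn+q(\delta)\frac{\sqrt{m(n-m)}}{n^{3/2}}\Big)^{1/p}$$
and $q(\delta)$ is the standard normal $(1-\delta)$-quantile. The assertion is empty unless $\delta<1/4$, in which case $q(\delta)>0$. As $L_a\ge1$ and $m\le n$, we then have $A\ge2LDm/n$. So, with the same constants and again whenever $\lambda\le L_a$, **Theorem 3.10 gives (S2) without $V$ and without the quantile term.**

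RFBM obtain the quantile term from Wald's interval, which is valid only asymptotically. For $s=1/n$ and $n\ge2$, a binomial count vanishes with probability at least $1/4$, and Wald's upper limit is then $0<s$. Our argument holds for every $n$.

**Remark 3.11 (No Response Model).** The statement of RFBM's Theorem 3.10 leaves its terms unspecified. A bound of that form follows from Conditions 3.1–3.3 alone. For $\nu\ge3$, with probability at least $1-\delta$,
$$\mathscr E(d_1,\widehat\theta_T)\le 2LD\Big(\frac mn+\varepsilon(6\eta)^{1/p}+\varepsilon S_{T-1}(m/n)^{1/p}\Big).$$

### 3.3 Bounds Through Covering Numbers

The results above do not depend on this subsection. Here we use the complexity of $\mathcal F$ in place of Lemma 3.8. With $\mathcal N$ denoting covering numbers, let
$$\mathfrak C_{L_2}=\sup_d\int_0^\infty\!\sqrt{\log\mathcal N(\mathcal F,L_2(d),u)}\,\mathrm du,\qquad \mathfrak C_\infty=\int_0^\infty\!\sqrt{\log\mathcal N(\mathcal F,L_\infty(d_0),u)}\,\mathrm du .$$
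Let $M=\sup_{\theta,z,z'}|\ell_\theta(z)-\ell_\theta(z')|$, so that $M\le LD$.

**Theorem 3.12 (Excess Risk and Generalization Gap).** Let $\nu$ be arbitrary, and suppose that $|\ell_\theta(z)-\ell_{\theta'}(z)|\le\Lambda\|f_\theta(x)-f_{\theta'}(x)\|$ for all $\theta,\theta'$ and $z=(y,x)$.

**I)** Under Condition 3.4, with probability at least $1-\delta$, for all $T$ and $d$,
$$\mathscr E(d,\widehat\theta_T)\le\frac{24\Lambda\mathfrak C_{L_2}}{\sqrt n}+4F\Lambda\tau+2LD\,\mathrm{TV}(d,d_0)+LL_aK_T .$$

**II)** Assume Condition 3.5, and suppose that $\widetilde d=\mathrm{Tr}(\widehat d_0,\widehat\theta_T)$ satisfies $\mathrm{TV}(\widetilde d,\widehat d_0)\le m/n$. With probability at least $1-2\delta$,
$$\mathscr R(d_1,\widehat\theta_T)-\mathscr R(\widetilde d,\widehat\theta_T)\le\frac{24\Lambda\mathfrak C_\infty}{\sqrt n}+M\sqrt{\frac{2\log(1/\delta)}{n}}+2M\frac mn .$$

RFBM's contraction step takes $\Lambda=L$. The first two terms in I) are then at most $V$ if $F\ge1$. For any $F>0$, they equal $V$ when its entropy integral is computed for the normalized class $\mathcal F/F$, to which RFBM apply Dudley's theorem. Thus either of the two sampling terms in (S1) suffices alone.

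Their Theorems 3.13 and 3.15 bound the gap in II), with probability $1-3\delta$, by
$$\frac{48}{\sqrt n}(\mathfrak C_\infty+Q)+F\sqrt{\frac{2\log(2/\delta)}{n}}+2LR,$$
where $R\ge D(m/n)^{1/p}$ and $Q\ge0$ comes from a dual variable. Their proof also lets at most $m$ units change between $\widehat d_0$ and $\widetilde d$. It follows Lee and Raginsky (2018) in treating $\mathcal F$ as a class of losses with values in $[0,F]$, which amounts to $\Lambda=1$ and $M\le F$. Under these conventions, II) gives both theorems with $Q=0$ and without their additional regularity conditions.

**Key takeaways:** The excess risk bounds need no complexity term in addition to $L\beta$. Moreover, $K_T\le D(T-1)m/n$, so the exponential growth of (S1) and (S2) for $\rho>1$ is avoidable.

## 4. Illustration of the Conditions

We place the running example in $\mathbb R^3$ by taking $\mathcal X=\{0\}\subset\mathbb R^2$ and $f_\theta\equiv\theta$. Conditions 3.1 and 3.3 hold with $L=\kappa=1$, so $L_a=1/\gamma$. Also $D=b+1$, $F=1$ and $\mathfrak C_{L_2}<\infty$. We take $p=1$ and write $[y]$ for the point mass at outcome $y$.

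**Condition 3.4 cannot be dropped from (S1) when $L_a<2$.** Let $d_0=[b]$, $\mathrm{Tr}\equiv[-1]$ and $T=2$. Then $m=n$ and $\widehat\theta_2=-1$, whereas $G(d_0)=1$. The excess risk is $2b$. As $n\to\infty$, the right side of (S1) tends to $L_a(b+1)$, which is smaller than $2b$ for large $b$. Since $K_2=b+1$, the example also shows that the universal factor $\lambda=2$ is optimal.

**Condition 3.5 cannot be dropped from (S2).** Take $L=b+1$, so that Condition 3.4 holds. Let $a=n^{-2}$ and
$$d_0=(1-a)[b]+a[-1],\qquad \mathrm{Tr}(d,\theta)=\big[\max\{-1,\ b-(b-\mathbb E_dY)/a\}\big].$$
Condition 3.2 holds with $\varepsilon=1/a$. With probability at least $1-1/n$, the sample is $[b]$ and never moves, so $m=0$ and $\widehat\theta_T=1$. Yet $d_1=[-1]$, and the excess risk is $2$. The right side of (S2) equals $L\beta+V$, which tends to zero.

## 5. Related Work, Limitations and Outlook

**Related work:** The setting, the target bounds and the geometric recursion in Lemma 3.7 come from RFBM. Lemma 3.6(a) is the usual factor-two argument for empirical risk minimization, and (b) appears in Perdomo et al. (2020) and Brown et al. (2022).

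The rate in Lemma 3.8 is due to Dudley (1969), and Fournier (2023) gives explicit constants. Smoothing once and then taking a second moment is the method of Ambrosio et al. (2019) and Bobkov and Ledoux (2021). Localizing the test function and working with the Coulomb kernel is close to Chafaï et al. (2018). Our version uses spherical averages, which reduce the computation to one radial integral.

Lee and Raginsky (2018) observe that Lipschitz losses allow a direct comparison of shifted and unshifted risks. Theorem 3.12 follows that route. Villuendas et al. (2026) likewise bound the performance of empirical risk minimization under a Wasserstein shift, without performativity. Our contribution is to show that these elementary arguments yield the performative bounds in stronger form.

**Limitations:** The rate $n^{-1/\nu}$ is slow in high dimensions, as it is in (S1) and (S2). Condition 3.5 is a substantive modeling assumption. We do not treat RFBM's cumulative bound for later retraining on the population.

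**Outlook:** Strong convexity gives faster sampling rates if the constants may depend on $\gamma$ (Klochkov and Zhivotovskiy, 2021). In Appendix A.6 the sampling error enters the excess risk only through $\mathscr E(d_0,\widehat\theta_1)$, so such rates can be substituted there.

## 6. Summary and Conclusion

The distribution on which a performative model is trained differs from the one on which it is tested through sampling, sample drift and population response. One comparison lemma turns these three distances into an excess risk bound. Bounding each distance directly gives a shorter proof and a smaller bound.

## A. Proofs

We use McDiarmid's (1989) inequality in the following form. *If $H$ is a function of $n$ independent variables, and changing any one of them changes $H$ by at most $c/n$, then $H\le\mathbb EH+c\tau$ with probability at least $1-\delta$.*

Note also that if $\nu\ge2$ and $\eta\le1$, then $\tau^2\le\eta^\nu/2\le\eta^2/2$, so
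$$\tau\le\eta/\sqrt2.\tag{2}$$

### A.1 Proof of Lemma 3.6

Let $\theta=G(d)$, $\theta'=G(d')$ and $g=\ell_{\theta'}-\ell_\theta$. Then
$$\mathscr E(d,\theta')+\mathscr E(d',\theta)=d(g)-d'(g).$$
Both terms on the left are nonnegative and $g$ is $2L$-Lipschitz. This proves (a).

Put $r=\|\theta'-\theta\|$. By strong convexity, each term on the left is at least $\gamma r^2/2$. Moreover,
$$g(z)=\int_0^1\big\langle\nabla_\theta\ell(z,\theta+t(\theta'-\theta)),\,\theta'-\theta\big\rangle\,\mathrm dt$$
is $\kappa r$-Lipschitz in $z$. Hence $\gamma r^2\le\kappa r\,w(d,d')$, which proves (b). ∎

### A.2 Proof of Lemma 3.7

Let $a_t=W_p(\widehat d_t,\widehat d_{t-1})$. Condition 3.2, Lemma 3.6(b) and (1) give
$$a_{t+1}\le\varepsilon a_t+\varepsilon L_aa_t=\rho a_t,\qquad a_1\le D(m_1/n)^{1/p}.$$
By (1), $w(\widehat d_t,\widehat d_{t-1})\le\min\{Dm_t/n,\ \rho^{t-1}a_1\}$. Sum over $t=1,\dots,T-1$. ∎

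### A.3 Proof of Lemma 3.8

Fix $z_0\in\mathcal Z$, and let $B$ be the open ball of radius $2D$ around it. Let $\omega$ be the area of the unit sphere in $\mathbb R^\nu$, and put $h=2Dn^{-1/\nu}$.

**1. Average over a sphere.** Let $g$ be 1-Lipschitz on $\mathcal Z$. We may assume $g(z_0)=0$, so that $|g|\le D$. Since $\mathcal Z$ is at distance at least $D$ from $B^c$, setting $g=0$ on $B^c$ keeps $g$ 1-Lipschitz. Extend it to a 1-Lipschitz function on $\mathbb R^\nu$ by $v\mapsto\inf_{z\in\mathcal Z\cup B^c}(g(z)+\|v-z\|)$. Its gradient exists almost everywhere, and
$$\|\nabla g\|_{L^2}^2\le\operatorname{vol}(B)=\omega(2D)^\nu/\nu .$$

Let $\bar g(z)$ be the average of $g(z+hu)$ over unit vectors $u$. Then $|\bar g-g|\le h$. For each $z$ and almost every $u$,
$$g(z+hu)=-\int_h^\infty\langle\nabla g(z+ru),u\rangle\,\mathrm dr .$$
Averaging over $u$ and substituting $v=z+ru$ gives
$$\bar g(z)=\int_{\mathbb R^\nu}\langle\nabla g(v),\Phi(z-v)\rangle\,\mathrm dv,\qquad \Phi(v)=\frac{v}{\omega\|v\|^\nu}\mathbf 1\{\|v\|>h\}.$$

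Define $\Psi(v)=\mathbb E\,\Phi(Z_1-v)-\frac1n\sum_i\Phi(Z_i-v)$, which does not depend on $g$. By Fubini's theorem, $d_0(\bar g)-\widehat d_0(\bar g)=\int\langle\nabla g,\Psi\rangle$. Applying Cauchy–Schwarz and taking the supremum over $g$ yields
$$w(d_0,\widehat d_0)\le2h+\sqrt{\operatorname{vol}(B)}\,\|\Psi\|_{L^2}.$$

**2. Compute a variance.** By independence, $\mathbb E\|\Psi(v)\|^2\le\frac1n\mathbb E\|\Phi(Z_1-v)\|^2$. Integrating over $v$,
$$\mathbb E\|\Psi\|_{L^2}^2\le\frac{\|\Phi\|_{L^2}^2}{n}=\frac1{n\omega}\int_h^\infty r^{1-\nu}\,\mathrm dr=\frac{h^{2-\nu}}{n\omega(\nu-2)} .$$
Since $(2D)^\nu/n=h^\nu$ and $\nu\ge3$, we obtain
$$\mathbb E\,w(d_0,\widehat d_0)\le2h+\frac{h}{\sqrt{\nu(\nu-2)}}\le5.2\,Dn^{-1/\nu}\le5.2\,D\eta .$$

**3. Concentrate.** Changing one $Z_i$ changes $w(d_0,\widehat d_0)$ by at most $D/n$. If $\eta\le1$, McDiarmid's inequality and (2) give $w(d_0,\widehat d_0)\le5.2D\eta+D\tau\le6D\eta$ with probability at least $1-\delta$. If $\eta>1$, the claim follows from $w\le D$. ∎

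### A.4 Proof of Theorems 3.9 and 3.10

Since $\widehat\theta_T=G(\widehat d_{T-1})$, Lemmas 3.6(a) and 3.7 give, for every $d$,
$$\mathscr E(d,\widehat\theta_T)\le2L\,w(d,\widehat d_{T-1})\le2L\,w(d,\widehat d_0)+2LK_T .$$
Under Condition 3.4 we may instead pass through $\widehat\theta_1=G(\widehat d_0)$ and use both parts of Lemma 3.6:
$$\mathscr E(d,\widehat\theta_T)\le\mathscr E(d,\widehat\theta_1)+L\|\widehat\theta_T-\widehat\theta_1\|\le2L\,w(d,\widehat d_0)+L_aLK_T .$$
On the event of Lemma 3.8, (1) gives $w(d,\widehat d_0)\le D\,\mathrm{TV}(d,d_0)+6D\eta$ for every $d$. This proves Theorem 3.9.

Under Condition 3.5, McDiarmid's inequality for a mean of $n$ Bernoulli variables gives $s\le m/n+\tau$ with probability at least $1-\delta$. On this event $\mathrm{TV}(d_1,d_0)\le s\le m/n+\eta$, by (2) if $\eta\le1$ and trivially otherwise. Taking $d=d_1$ in Theorem 3.9 and applying a union bound proves Theorem 3.10. ∎

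### A.5 Proof of Remark 3.11

Lemma 3.6(a), (1) and Condition 3.2 give
$$\frac{\mathscr E(d_1,\widehat\theta_T)}{2L}\le w(d_1,\widehat d_T)+w(\widehat d_T,\widehat d_{T-1})\le\varepsilon W_p(d_0,\widehat d_{T-1})+\frac{Dm}{n}.$$
The recursion in A.2 gives $W_p(\widehat d_0,\widehat d_{T-1})\le DS_{T-1}(m/n)^{1/p}$. Finally, $W_p^p\le D^{p-1}W_1$, and $W_1=w$ by Kantorovich–Rubinstein duality. Hence $W_p(d_0,\widehat d_0)\le D(6\eta)^{1/p}$ on the event of Lemma 3.8. The triangle inequality completes the proof. ∎

### A.6 Proof of Theorem 3.12

Let $U=\sup_\theta\big(d_0(\ell_\theta)-\widehat d_0(\ell_\theta)\big)$. For this theorem only, we use the standard bound obtained from symmetrization and Dudley's entropy integral (van Handel, 2014, Chapters 5 and 7):
$$\mathbb EU\le\frac{24}{\sqrt n}\,\mathbb E\int_0^\infty\sqrt{\log\mathcal N\big(\{\ell_\theta:\theta\in\Theta\},L_2(\widehat d_0),u\big)}\,\mathrm du .$$
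The $L_2(\widehat d_0)$ distance between $\ell_\theta$ and $\ell_{\theta'}$ is at most $\Lambda\|f_\theta-f_{\theta'}\|_{L_2(\widehat d_0)}$. It is also at most $\Lambda\|f_\theta-f_{\theta'}\|_{L_\infty(d_0)}$, because the losses are continuous and the sample lies almost surely in the support of $d_0$. Therefore
$$\mathbb EU\le24\Lambda\min\{\mathfrak C_{L_2},\mathfrak C_\infty\}/\sqrt n .$$

**I)** Let $g_\theta=\ell_\theta-\ell_{G(d_0)}$ and $U'=\sup_\theta\big(d_0(g_\theta)-\widehat d_0(g_\theta)\big)$. Since $\widehat d_0(g_{\widehat\theta_1})\le0$, we have $\mathscr E(d_0,\widehat\theta_1)\le U'$. Also $\mathbb EU'=\mathbb EU$ and $|g_\theta|\le2F\Lambda$. McDiarmid's inequality thus gives $U'\le\mathbb EU+4F\Lambda\tau$ with probability at least $1-\delta$.

The function $\ell_{\widehat\theta_1}-\ell_{G(d)}$ is $2L$-Lipschitz, and its mean under $d_0$ is at most $\mathscr E(d_0,\widehat\theta_1)$. As in A.4, it follows that
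$$\mathscr E(d,\widehat\theta_T)\le\mathscr E(d,\widehat\theta_1)+LL_aK_T\le\mathscr E(d_0,\widehat\theta_1)+2L\,w(d,d_0)+LL_aK_T .$$
Now apply (1).

**II)** For all $d,d',\theta$ we have $\mathscr R(d,\theta)-\mathscr R(d',\theta)\le M\,\mathrm{TV}(d,d')$. Passing from $d_1$ through $d_0$ and $\widehat d_0$ to $\widetilde d$ therefore gives
$$\mathscr R(d_1,\widehat\theta_T)-\mathscr R(\widetilde d,\widehat\theta_T)\le Ms+U+Mm/n .$$
By McDiarmid's inequality, $U\le\mathbb EU+M\tau$ and $s\le m/n+\tau$ hold together with probability at least $1-2\delta$. Since $2\tau=\sqrt{2\log(1/\delta)/n}$, the claim follows. ∎
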